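# The Sample Complexity of Identifying Resonant Additive Continuous-time Systems Beyond the Nyquist Frequency

Claude

*Autonomous unpublished manuscript*

**Abstract.** The consistency theory of additive continuous-time models places every resonance below the Nyquist frequency. This paper determines how many samples are needed when the resonances lie up to $M$ times above it and the input is held constant between samples. We consider sums of resonant submodels with known orders $n_i$ and relative degrees $d_i$. The decay rates do not grow with $M$, the output noise is white and Gaussian, and the normalized parameters are drawn from an arbitrary density. Recovering the poles requires order $M^\gamma$ samples, where
$$\gamma=\max_i\,\max\Big\{\frac{n_i}{d_i-1},\;2+\frac4{n_i}\Big\}.$$
This lower bound holds for every estimator and every adaptive input of bounded power. It is attained up to a constant, in open loop and in uniformly stable closed loop, if there is one submodel, if all relative degrees equal two, or if the decay rates tell the submodels apart. For $K$ second-order modes with separated sampled poles, a closed-form estimator needs order $M^4$ samples. Excluding the aliases of the same system within the unfactored model structure takes at least order $M^{2K+2}$.

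## 1 Introduction

A continuous-time model can express physical knowledge that is hard to state in discrete time, such as the relative degree of a transfer function. Additive models take this further by prescribing a relative degree for each term of a sum. González, Classens, Rojas, Welsh and Oomen [1] developed instrumental variable estimators for such models in open and closed loop. Their simulations show a lower variance than unfactored estimators achieve. Their consistency theorem, like its unfactored predecessor [2], requires all poles to lie below the Nyquist frequency [1, Assumption 4].

Some condition of this kind seems unavoidable, because sampling determines a pole only modulo the sampling frequency. The usual remedies change the experiment. They excite the system with signals that vary between output samples [3, 4], or they combine several sampling grids [5, 6].

Prior restrictions can also remove aliases. Phillips [7], Hansen and Sargent [8] and Blevins [9] studied this for econometric models, and Yue et al. [10] for sparse networks. Ward, Kirshner and Unser [11] proved that almost every second-order autoregressive process is determined by its undersampled law. These are the closest results to ours. They concern uniqueness, which leaves the amount of data open: an alias that is not exact may still be too close to reject.

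This paper quantifies the trade between sampling rate and record length, and shows how it depends on the additive structure. The contributions are as follows.

- **C1.** For a resonant submodel of any even order and any relative degree of at least two, we bound from below how badly the aliases of a typical system violate the model structure (Theorem 1).
- **C2.** We prove that order $M^\gamma$ samples are necessary under every experiment of bounded power. A two-stage estimator attains this order, without logarithmic loss, under a condition on the assignment of poles to submodels (Theorem 2).
- **C3.** For modal systems with separated sampled poles we give bounds that involve no prior distribution. The additive structure needs order $M^4$ samples, and the unfactored structure at least order $M^{2K+2}$ (Theorem 3). Parsimony therefore changes the exponent of the sample size, by an amount that grows with the number of modes.

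The counting arguments follow the first-moment and pigeonhole methods of Diophantine approximation [12]. The idea of comparing tangent spaces at two representations of a generic point comes from the study of secant varieties [13].

Section 2 describes the setup, and Section 3 studies the aliases. Section 4 presents the estimator and the main theorem. Section 5 compares modal and unfactored models, and Section 6 concludes. The algebraic lemmas are in the Appendix.

## 2 System and Model Setup

We take the sampling period as the unit of time, so the Nyquist frequency is $\pi$. Let $M\ge1$ and $\mu=1/M$. The system is
$$G(p)=\sum_{i=1}^K\frac{B_i(p/M)}{A_i(p/M)},\qquad A_i(p)=\prod_{j=1}^{\nu_i}\big[(p+\mu\sigma_{ij})^2+x_{ij}^2\big],\tag{1}$$
where $x_{ij}\in(0,\pi]$, $\sigma_{ij}>0$, and $B_i$ is a real polynomial of degree at most $m_i$. The orders $n_i=2\nu_i$ and the relative degrees $d_i=n_i-m_i\ge1$ are known. We write $n=\sum_i n_i$. The unfactored structure is the case $K=1$, and the modal structure is the case $n_i=d_i=2$.

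The poles are $\lambda_{ij}=-\sigma_{ij}+\mathrm iMx_{ij}$ and their conjugates. Thus the resonances reach up to $M$ times the Nyquist frequency, while each one rings for a number of samples that does not depend on $M$.

The system starts at rest and its input passes through a zero-order hold. We observe
$$y(t_k)=G(p)u(t_k)+v(t_k),\qquad t_k=k=1,\dots,N,$$
where $v$ is white Gaussian noise, normalized to unit variance.

**Assumption 1 (Parameters).** The vector $\theta$ of all $x_{ij}$, $\sigma_{ij}$ and numerator coefficients is drawn from a probability density that does not depend on $M$.

The density is otherwise arbitrary. It may be diffuse, or concentrated near a nominal design.

We say that an estimator *recovers the poles* if it returns $n$ complex numbers that can be matched with the true poles with errors smaller than $\pi$. The letter $C$ denotes constants that may change from line to line and never depend on $M$ or $N$.

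## 3 Aliases of Additive Continuous-time Systems

In this section we consider one submodel, drop its index, and put $s=d-1$. Then $m=2\nu-s-1$.

### 3.1 What the samples determine

Define
$$\zeta_j=\lambda_j/M=\mathrm ix_j-\mu\sigma_j,\qquad c_j=\frac{B(\zeta_j)}{\zeta_jA'(\zeta_j)},\qquad z_j=e^{\lambda_j}.\tag{2}$$
When the poles are distinct, the step response is $2\operatorname{Re}\sum_jc_j(e^{\lambda_jt}-1)$. The sampled impulse response is therefore
$$g_k=2\operatorname{Re}\sum_jc_j(z_j-1)z_j^{k-1},\qquad k\ge1.\tag{3}$$
The law of the data depends only on the pairs $(z_j,c_j)$. It does not change when $\lambda$ is replaced by $\lambda+2\pi\mathrm ia$ with $a\in\mathbb Z^\nu$ and $c$ is kept fixed.

The relative degree does change. Define $F(\zeta,c)\in\mathbb R^s$ by
$$F_l(\zeta,c)=\operatorname{Re}\sum_{j=1}^\nu c_j\zeta_j^{\,l},\qquad l=1,\dots,s.$$
The coefficient of $p^{-l}$ in the expansion of $B/A$ at infinity is $2F_l(\zeta,c)$. Hence $B\mapsto c$ is a linear bijection from the polynomials of degree at most $m$ onto
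$$L(\zeta)=\{c\in\mathbb C^\nu:F(\zeta,c)=0\},$$
a real subspace of dimension $2\nu-s$. Note that $L(\kappa\zeta)=L(\zeta)$ for real $\kappa\neq0$.

Let
$$Y(\eta)=\big\{w\in\mathbb R^\nu:\ \eta\le|w_j|\le1/\eta,\ \ \big||w_j|-|w_l|\big|\ge\eta\ \text{ for }j\ne l\big\},$$
and call $w$ *admissible* if it lies in $Y(\eta)$ for some $\eta>0$. Negative entries are allowed because the data do not say which member of a conjugate pair has positive frequency. For $x\in Y(\eta)$, bounded $\sigma$ and small $\mu$, the map $B\mapsto c$, its inverse and the subspace $L(\zeta)$ depend smoothly on $\zeta$, with uniform bounds. This includes $\mu=0$.

**Remark 1.** If $d=2$ and $\sum_ja_j\operatorname{Im}c_j=0$, then $\lambda+2\pi\mathrm ia$ is an exact alias within the model structure. For $\nu\ge2$, exceptional systems must therefore be excluded. This is the role of Assumption 1.

### 3.2 The nearest alias

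Write $c_\mu(\theta)$ for the vector $c$ in (2), and let
$$\Phi_\mu(\theta,w)=F\big(\mathrm iw-\mu\sigma,\ c_\mu(\theta)\big).$$
This function vanishes at $w=x$. Its value at $w=x+2\pi\mu a$ measures how far the alias $a$ is from having the prescribed relative degree.

We call $\theta$ *generic* if its coordinates are algebraically independent over $\mathbb Q$. Almost every $\theta$ is generic. By inner regularity, there are compact sets of generic points that have probability arbitrarily close to one and on which the density is bounded. We call them *regular sets*.

**Theorem 1.** *Let $s\ge1$ and $\gamma=2\max\{\nu/s,\,1+1/\nu\}$, and suppose Assumption 1 holds. For all $\eta,\delta>0$ there are $\epsilon_0>0$ and $M_0$ such that, for each $M\ge M_0$, with probability at least $1-\delta$,*
$$|\Phi_\mu(\theta,x+2\pi\mu a)|>\epsilon_0M^{-\gamma/2}$$
*for every nonzero $a\in\mathbb Z^\nu$ with $x+2\pi\mu a\in Y(\eta)$.*

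*Proof.* Take a regular set $\mathcal K$ of probability at least $1-\delta/2$, and put $\epsilon=\epsilon_0M^{-\gamma/2}$. It suffices to show that the set of $\theta\in\mathcal K$ violating the conclusion has Lebesgue measure at most $C\epsilon_0$, for $\epsilon_0\le1$ and large $M$.

*Case $s<\nu$.* For a unit vector $e$ and $\rho>0$, let
$$H_\mu(\theta,\rho,e)=\Phi_\mu(\theta,x+\rho e)/\rho.\tag{4}$$
This function extends smoothly to $\rho=0$. The set of $(\theta,\rho,e)$ with $\theta\in\mathcal K$, $\rho\ge0$ and $x+\rho e\in Y(\eta)$ is compact. By Lemma 4, at each of its points either $H_0\ne0$ or $\partial H_0/\partial\theta$ has rank $s$.

Near a point of the first kind, $|H_\mu|$ is bounded below for small $\mu$. Near a point of the second kind, $H_\mu$ can replace $s$ coordinates of $\theta$, with a Jacobian bounded away from zero. A finite cover gives
$$\operatorname{vol}\{\theta\in\mathcal K:\ x+\rho e\in Y(\eta),\ |H_\mu(\theta,\rho,e)|\le b\}\le Cb^s$$
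for all $b>0$, all $(\rho,e)$ and all small $\mu$. We take $\rho e=2\pi\mu a$ and sum over $a$. The total measure is at most
$$C\sum_{0<|a|\le CM}\Big(\frac{\epsilon M}{|a|}\Big)^s\le C\epsilon^sM^\nu=C\epsilon_0^s.$$

*Case $s\ge\nu$.* We first show that, for $\theta\in\mathcal K$, $w\in Y(\eta)$ and small $\mu$,
$$C|\Phi_\mu(\theta,w)|\ge\min\big\{\mu,\ \operatorname{dist}(w,\mathbb Rx)+\mu|w-x|\big\}.\tag{5}$$

Suppose that $\operatorname{dist}(w,\mathbb Rx)\le\rho_0$, with $\rho_0$ a small constant. Write $w=\kappa(x+\xi)$ with $\xi\perp x$. Then $|\kappa|$ is bounded above and below, and the $l$th component of $\Phi_\mu$ is
$$\kappa^lF_l\big(\zeta+\mathrm i\xi+\mu(1-1/\kappa)\sigma,\ c_\mu(\theta)\big).$$
We have $F(\zeta,c_\mu(\theta))=0$. By Lemma 5(a) and compactness, the derivative of $F$ in the displayed directions is uniformly injective. Taylor's theorem gives $C|\Phi_\mu|\ge|\xi|+\mu|1-1/\kappa|$, which implies (5).

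For $\operatorname{dist}(w,\mathbb Rx)\ge\rho_0$ we claim that $C|\Phi_\mu|\ge\mu$. Otherwise there is a sequence along which $\mu\to0$, $\Phi_\mu=o(\mu)$ and $(\theta,w)$ converges. Its limit satisfies $\theta\in\mathcal K$, $\Phi_0(\theta,w)=0$ and $w\notin\mathbb Rx$. If $m\ge1$, this contradicts Lemma 5(b).

If $m=0$, then $L(\zeta)$ is the real line spanned by the vector with entries $1/(\zeta_jA'(\zeta_j))$. Factoring $A'(\zeta_j)$ shows that these entries have arguments $-\mu\Theta_j(x,\sigma)+O(\mu^2)$ modulo $\pi$, where
$$\Theta_j(x,\sigma)=\frac{\sigma_j}{x_j}+\sum_{l\ne j}\frac{2x_j(\sigma_j-\sigma_l)}{x_j^2-x_l^2}.\tag{6}$$
Along the sequence, $c_\mu(\theta)$ lies within $o(\mu)$ of $L(\mathrm iw-\mu\sigma)$, and its entries stay away from zero. Hence $\Theta(w,\sigma)=\Theta(x,\sigma)$ in the limit, again contradicting Lemma 5(b). This proves (5).

Since $\epsilon=o(\mu)$, an alias with $|\Phi_\mu|\le\epsilon$ must satisfy
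$$\operatorname{dist}(a,\mathbb Rx)\le C\epsilon M,\qquad |a|\le C\epsilon M^2.$$
For fixed $a$, the first inequality holds on a subset of $\mathcal K$ of measure at most $C(\epsilon M/|a|)^{\nu-1}$. Summing over the nonzero $a$ that satisfy the second gives at most $C(\epsilon M)^{\nu-1}\epsilon M^2=C\epsilon_0^\nu$. $\square$

## 4 Identification Beyond the Nyquist Frequency

### 4.1 Derivation of the estimator

The estimator uses the following experiment.

**Assumption 2 (Excitation).** The signal $r(t_k)$ consists of independent random signs, independent of $v$ and $\theta$. *Open loop:* $u=r$. *Closed loop:* $u=C_{\mathrm d}(q)(r-y)$, where $C_{\mathrm d}$ is a known, nonzero, proper rational controller. For all systems and all $M$ considered, the closed-loop poles lie in a fixed disc of radius less than one centered at the origin.

**Lemma 1.** *Suppose Assumption 2 holds, and let $\eta,\delta>0$. Consider systems for which all decay rates and all $|c_{ij}|$ lie in $[\eta,1/\eta]$, and the $n$ sampled poles are at mutual distance at least $\eta$. There is an estimator of the pairs $(z_{ij},c_{ij})$, up to order and conjugation, whose error is at most $CN^{-1/2}$ with probability at least $1-\delta$, uniformly over these systems, for all $N\ge C$.*

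*Proof.* We have $y=T(q)r+S(q)v$, where the impulse responses of $T$ and $S$ decay exponentially, uniformly over the class. The sample correlation $N^{-1}\sum_ky(t_k)r(t_{k-l})$ therefore estimates the $l$th coefficient of $T$ with mean square error $O(1/N)$, for each fixed $l$.

The sampled plant is $T$ in open loop and $T/[C_{\mathrm d}(1-T)]$ in closed loop. In both cases its first $2n$ impulse response coefficients are polynomials in finitely many coefficients of $T$.

By (3), these $2n$ numbers form an exponential sum with $n$ distinct nodes and nonzero weights. Prony's method returns the nodes and weights. It is locally Lipschitz, because the Jacobian of the forward map is a column-scaled confluent Vandermonde matrix. Compactness of the set of pairs $(z,c)$ makes the bound uniform. $\square$

The proposed estimator has a tuning constant $\eta$ and three steps.

1. Compute the pairs $(\hat z,\hat c)$ of Lemma 1, keeping one member of each conjugate pair.
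2. Consider each assignment of these pairs to the submodels, and each choice of logarithms $\hat\lambda$ of $\hat z$ such that $\operatorname{Im}\hat\lambda_i/M\in Y(\eta/2)$ for every submodel $i$. Select a candidate that minimizes $\max_i|F(\hat\lambda_i/M,\hat c_i)|$.
3. Project each $\hat c_i$ onto $L(\hat\lambda_i/M)$, and form the submodels.

If the decay rates of different submodels are known to lie in disjoint intervals, Step 2 uses only the assignment given by the moduli $|\hat z|$.

### 4.2 Sample complexity analysis

The lower bound allows much more general experiments than Assumption 2.

**Assumption 3 (Bounded power).** Each $u(t_k)$ is a function of the data available at $t_k$ and of independent external randomness. The power $N^{-1}\sum_ku(t_k)^2$ is bounded in probability, uniformly in $M$ and $N$.

The upper bound needs a way to assign the poles to the submodels.

**Assumption 4 (Grouping).** At least one of the following holds: $K=1$; all $d_i=2$; or the decay rates of different submodels lie in known disjoint closed intervals.

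The first two alternatives cover unfactored models, modal models, and every additive structure whose terms have the relative degree of a force-to-position response.

**Theorem 2.** *Consider the system (1) under Assumption 1, and let*
$$\gamma=\max_{1\le i\le K}\ \max\Big\{\frac{n_i}{d_i-1},\ 2+\frac4{n_i}\Big\},\tag{7}$$
*with $\gamma=\infty$ if some $d_i=1$. For every $\delta\in(0,1)$ there are positive constants $C_1,C_2,C_3,M_0$ such that the following statements hold for $M\ge M_0$.*

1. *Under Assumption 3, if $N\le C_1M^\gamma$, then every estimator recovers the poles with probability at most $\delta$.*
2. *Under Assumptions 2 and 4, if $\gamma<\infty$ and $N\ge C_2M^\gamma$, then the estimator of Section 4.1 recovers the poles with probability at least $1-\delta$, for a suitable $\eta$ independent of $M$ and $N$. On the same event, all poles and all coefficients $c_{ij}$ are estimated with error at most $C_3N^{-1/2}$.*

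**Remark 2.** Under these assumptions, $N$ samples reach order $N^{1/\gamma}$ times the Nyquist frequency, and no further. The exponent is set by the hardest submodel and does not grow with $K$. Raising a relative degree helps until $d_i=n_i/2+1$, and then has no further effect. The table lists some structures with four resonances.

| Structure | Sample size |
|---|---|
| One term, $d=1$ | none suffices |
| One term, $d=2$ | $M^8$ |
| One term, $d=3$ | $M^4$ |
| One term, $d=4$ | $M^{8/3}$ |
| One term, $5\le d\le8$ | $M^{5/2}$ |
| Two fourth-order terms, $d_i=2$ | $M^4$ |
| Four second-order terms, $d_i=2$ | $M^4$ |

*Proof of Statement 1.* Fix a submodel that attains the maximum in (7), and use the notation of Section 3 for it. Choose a regular set $\mathcal K$ of probability at least $1-\delta/4$.

Choose $U$ such that the input energy exceeds $UN$ with probability at most $\delta/4$. Modify the experiment by switching the input off as soon as this budget would be exceeded. This changes the recovery probability by at most $\delta/4$.

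Put $\epsilon=N^{-1/2}$ and divide $\mathbb C^\nu$ into cubes of side $\epsilon$. For $\theta\in\mathcal K$, let $\mathbb P_\theta$ be the law of the data. Let $\mathbb P_\theta^\circ$ be the law obtained when $c$ is replaced in (3) by the center of its cube.

The two impulse responses differ by at most $C\epsilon$ in $\ell^1$. For the same input, the noise-free outputs thus differ by a predictable sequence $\Delta_k$ with $\sum_k\Delta_k^2\le C\epsilon^2UN=CU$. Under $\mathbb P_\theta$, the log-likelihood ratio is
$$\sum_k\Delta_kv(t_k)+\tfrac12\sum_k\Delta_k^2,$$
and its mean absolute value is bounded. By Markov's inequality, $\mathbb P_\theta(E)\le\delta/4+C\,\mathbb P^\circ_\theta(E)$ for every event $E$. If $E_\theta$ is the event that the poles of $\theta$ are recovered, the recovery probability is therefore at most
$$\frac{3\delta}4+C\int_{\mathcal K}\mathbb P_\theta^\circ(E_\theta)\,\mathrm d\theta.\tag{8}$$

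Write $Mx=\phi+2\pi a$, with $\phi\in[0,2\pi)^\nu$ and $a\in\mathbb Z^\nu$. Integration over $x$ becomes $M^{-\nu}\sum_a\int\mathrm d\phi$. Fix $\phi$, $\sigma$ and the other submodels. Then $\mathbb P_\theta^\circ$ depends only on the cube, and $E_\theta$ depends only on $a$.

One output of the estimator is correct for at most $n^\nu$ values of $a$. For a given cube and a given $a$, the corresponding numerators have measure at most $C\epsilon^{2\nu-s}$. If $c$ visits at most $R$ cubes as $a$ and $B$ vary, the integral in (8) is thus at most
$$CM^{-\nu}\epsilon^{2\nu-s}R.\tag{9}$$

We bound $R$ in two ways. First, $c$ is bounded, so $R\le C\epsilon^{-2\nu}$ and (9) is at most $CM^{-\nu}N^{s/2}$. For $s=0$ this tends to zero whatever the value of $N$. For $1\le s<\nu$ it is at most $CC_1^{s/2}$.

Second, by homogeneity,
$$L(\mathrm ix-\mu\sigma)=L\Big(\mathrm i\frac x{|x|}-\frac\mu{|x|}\sigma\Big).$$
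This subspace is a Lipschitz function of a point on the unit sphere of $\mathbb R^\nu$ and of a number in $[0,C\mu]$. Hence
$$R\le C\epsilon^{-(2\nu-s)}\,\epsilon^{-(\nu-1)}\,(1+\mu/\epsilon).$$
For $s\ge\nu$ we have $\gamma=2+2/\nu$, and for $C_1\le1$ the quantity (9) is at most
$$C\big(M^{-\nu}N^{(\nu-1)/2}+M^{-\nu-1}N^{\nu/2}\big)\le C\big(M^{-1/\nu}+C_1^{\nu/2}\big).$$
In all cases, (8) is at most $\delta$ when $C_1$ is small and $M$ is large. $\square$

*Proof of Statement 2.* Choose a regular set $\mathcal K$ of probability at least $1-\delta/5$. On $\mathcal K$, for large $M$, the decay rates are uniformly separated, and both they and the $|c_{ij}|$ are bounded above and away from zero. Moreover, $x_i\in Y(\eta)$ for small $\eta$. The part of $\mathcal K$ where some $|z_{ij}-\bar z_{ij}|<\eta$ has probability at most $C\eta$.

We can therefore fix $\eta$ so that, outside an event of probability $3\delta/5$, we have $\theta\in\mathcal K$ and the errors in Step 1 are at most $CN^{-1/2}$.

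Conjugating a pair $(\lambda_j,c_j)$ changes neither $F$ nor the model. We may thus assume that Step 1 keeps the estimates of $z_{ij}$ rather than those of $\bar z_{ij}$. The candidates in Step 2 are then of the form $\lambda+2\pi\mathrm ia+O(N^{-1/2})$. Within each group, their unperturbed normalized frequencies lie in $Y(\eta/4)$.

The correct assignment with $a=0$ is a candidate, and its criterion is at most $CN^{-1/2}$. Apply Theorem 1 to each submodel, with $\eta/4$ and $\delta/(5K)$. Outside an event of probability $\delta/5$, every candidate with the correct assignment and $a\ne0$ has criterion at least
$$\epsilon_0M^{-\gamma/2}-CN^{-1/2}.\tag{10}$$

Under the first or third alternative of Assumption 4, there are no other candidates. Suppose instead that all $d_i=2$. Exchanging two groups of equal size does not change the model, so only wrong partitions matter. A wrong partition into $K$ groups has a group $I$ that contains some, but not all, of the resonances of a true submodel $i$.

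For fixed $a$, the unperturbed criterion of this group is the modulus of an affine function of $B_i$. At $\mu=0$, the linear part of this function is $-\sum w_j\operatorname{Im}c_{ij}$, summed over the resonances of submodel $i$ that belong to $I$. The only constraint on $c_i$ is $\sum_jx_{ij}\operatorname{Im}c_{ij}=0$, and it can be met by adjusting a coordinate outside $I$. The gradient in $B_i$ is therefore bounded below, uniformly for small $\mu$.

It follows that the unperturbed criterion is at most $\epsilon_0M^{-\gamma/2}$ on a part of $\mathcal K$ of probability at most $C\epsilon_0M^{-\gamma/2}$. There are at most $CM^{\max_i\nu_i}\le CM^{\gamma/2}$ choices of $I$ and of the entries of $a$ in $I$. After decreasing $\epsilon_0$, the bound (10) holds for all wrong partitions outside an event of probability $\delta/5$.

For large $C_2$, Step 2 therefore selects the correct candidate. Step 3 moves $\hat c$ by at most $CN^{-1/2}$, since $F(\zeta,\cdot)$ is uniformly surjective. $\square$

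## 5 Modal Versus Unfactored Models

The rows of the table in Remark 2 refer to different populations of systems. We now compare two model structures on the same system, without Assumption 1.

Let $\mathcal M(\eta)$ be the set of systems (1) with $n_i=d_i=2$ for which $x_i\ge\eta$, both $\sigma_i$ and $|c_i|$ lie in $[\eta,1/\eta]$, and the $2K$ sampled poles are at mutual distance at least $\eta$. With $\omega_i=Mx_i$, the constraint $\operatorname{Re}(c_i\lambda_i)=0$ reads
$$\omega_i=-\sigma_i\,\frac{\operatorname{Re}c_i}{\operatorname{Im}c_i},\qquad\sigma_i=-\log|z_i|.\tag{11}$$
This replaces the search in Step 2 by a formula. We evaluate (11) at $(\hat z_i,\hat c_i)$ and round the result to the nearest point of $\arg\hat z_i+2\pi\mathbb Z$. No knowledge of $M$ is needed.

**Theorem 3.** *Fix $K$, $\eta$, $\delta$ and $U$. The following statements hold for all sufficiently large $M$ and every $G\in\mathcal M(\eta)$, with constants independent of $G$.*

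1. *Under Assumption 2, if $N\ge CM^4$, the estimator based on (11) finds all poles with error at most $CN^{-1/2}$, with probability at least $1-\delta$.*
2. *There is a stable transfer function $\tilde G$ of order $2K$ and relative degree at least two that has the same sampled poles as $G$, but at least one continuous-time pole displaced by a nonzero multiple of $2\pi\mathrm i$. For every causal experiment with $\mathbb E_G\sum_ku(t_k)^2\le UN$, the laws of the data under $G$ and $\tilde G$ are at total variation distance at most $CN^{1/2}M^{-K-1}$.*

*Proof of Statement 1.* By (11), $|\operatorname{Im}c_i|$ lies between $1/(CM)$ and $C/M$. Errors of size $CN^{-1/2}$ in Lemma 1 thus change (11) by at most $CM^2N^{-1/2}$. This is less than $\pi/2$ when $N/M^4$ is large enough, and rounding then selects the correct branch. $\square$

*Proof of Statement 2.* Put $\beta_i=\operatorname{Im}c_i$ and $D=\lfloor\eta M/(4\pi)\rfloor$. For $a\in\{0,\dots,D\}^K$, the numbers $\sum_ia_i\beta_i$ lie in an interval of bounded length. By the pigeonhole principle, there is a nonzero $a\in\mathbb Z^K$ with $|a_i|\le D$ and $|\sum_ia_i\beta_i|\le CM^{-K}$.

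Let $\tilde\lambda=\lambda+2\pi\mathrm ia$. Its imaginary parts satisfy $\tilde\omega_i\ge\eta M/2$. Keep $\tilde c_i=c_i$ for $i>1$, and set
$$\tilde c_1=c_1-\frac{2\pi\mathrm i}{\tilde\omega_1}\sum_ia_i\beta_i.$$
Then $\operatorname{Re}\sum_i\tilde c_i\tilde\lambda_i=0$. The system $\tilde G$ with step response $2\operatorname{Re}\sum_i\tilde c_i(e^{\tilde\lambda_it}-1)$ therefore has relative degree at least two.

By (3), the sampled impulse responses of $G$ and $\tilde G$ differ by at most $CM^{-K-1}$ in $\ell^1$. The Kullback–Leibler divergence between the two laws is thus at most $CNM^{-2K-2}$, and Pinsker's inequality completes the proof. $\square$

**Remark 3.** For four modes, as in the open-loop example of [1], the modal structure has 12 parameters and the unfactored structure has 15. Beyond the Nyquist frequency, these three extra parameters raise the sample size needed to exclude the aliases from order $M^4$ to at least order $M^{10}$.

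## 6 Conclusions

For resonant additive systems whose submodels have relative degree at least two, a longer record can substitute for a faster sampler. Formula (7) gives the exact exponent of this exchange under Assumptions 1, 2 and 4. No feedback law or adaptive input of bounded power improves on it.

The analysis assumes an exact zero-order hold and no unmodeled delay or anti-aliasing filter. It does not cover real poles or integrators. Whether the upper bound holds for all structures without Assumption 4 remains open.

## Appendix: Technical Lemmas

We use two standard results.

- A derivation of a subfield of $\mathbb R$ extends to $\mathbb R$. A real number is algebraic over a subfield if and only if every derivation that vanishes on the subfield also vanishes on the number [14, Ch. VIII].
- Lüroth's theorem for polynomials: a field between $\mathbb K$ and $\mathbb K(X)$ that contains a nonconstant polynomial equals $\mathbb K(f)$ for some polynomial $f$ [15, Ch. 1].

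Transcendence degrees, written $\operatorname{td}$, are over $\mathbb Q$ unless stated otherwise. Let $\mathcal P$ be the space of real polynomials of degree at most $s$ that vanish at zero. For $P\in\mathcal P$, write $P(\mathrm iX)=P_e(X)+\mathrm iP_o(X)$, where $P_e$ is real and even and $P_o$ is real and odd.

**Lemma 2.** *Let $x\in\mathbb R$ be transcendental over a field $\mathbb K\subset\mathbb R$, and let $w\in\mathbb R$. All polynomials below have coefficients in $\mathbb K$.*

*(a) Let $f,g$ be nonconstant and both even or both odd. If $f(x)=g(w)$ and $f'(x)=g'(w)$, then $w=x$ and $f=g$.*

*(b) Let $P,Q\in\mathcal P$ satisfy $P_o\ne0$ and $P(\mathrm ix)=Q(\mathrm iw)$. Then there are $\Gamma\in\mathcal P$ and odd polynomials $f,g$ such that*
$$P(\mathrm iX)=\Gamma(\mathrm if(X)),\qquad Q(\mathrm iX)=\Gamma(\mathrm ig(X)),\qquad f(x)=g(w).$$

*(c) If, in (b), $s\ge2$ and $P$ has nonzero coefficients in degrees $s$ and $s-1$, then $Q(p)=P(\kappa p)$ and $x=\kappa w$ for some $\kappa$. If also $Q=P$, then $w=x$.*

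*Proof.* (a) Apply a derivation that vanishes on $\mathbb K$ and has $\partial x=1$. This gives $\partial w=1$. Since $w$ is algebraic over $\mathbb K(x)$, the number $b=w-x$ is algebraic over $\mathbb K$. Hence $f(X)=g(X+b)$ identically. The second-highest coefficients of $f$ and $g$ vanish by parity, so $b=0$.

(b) The field $\mathbb L=\mathbb K(P_e(x),P_o(x))=\mathbb K(Q_e(w),Q_o(w))$ equals both $\mathbb K(f(x))$ and $\mathbb K(g(w))$, for polynomials with $f(0)=g(0)=0$. The rings $\mathbb K[f(x)]=\mathbb L\cap\mathbb K[x]$ and $\mathbb K[g(w)]=\mathbb L\cap\mathbb K[w]$ are both the integral closure of $\mathbb K[P_o(x)]$ in $\mathbb L$. After scaling $g$, we therefore have $f(x)=g(w)+b$ with $b\in\mathbb K$.

The first ring is invariant under $x\mapsto-x$ and contains $P_o(x)$, so $f$ is odd. The same argument shows that $g$ is odd. Thus $P(\mathrm iX)=\Gamma(\mathrm if(X))$ for some $\Gamma\in\mathcal P$, and $Q(\mathrm iX)=\Gamma(\mathrm i(g(X)+b))$. Since $Q_o=\Gamma_o(g+b)$ is odd, $b=0$.

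(c) The degree of $f$ divides $s$ and $s-1$, so $f$ is linear. Then $\deg\Gamma=s$, and $g$ is linear too. If $Q=P$, then $\kappa^s=\kappa^{s-1}=1$. $\square$

From now on $\mu=0$, $\theta$ is generic, and $c=c_0(\theta)$. By (2), $c_j$ is a nonzero real multiple of $B(\mathrm ix_j)\neq0$. The polynomials $B(p)$ and $B(-p)$ are coprime.

The pairs $(x,B)$ are coordinates on the manifold $Z=\{(x,c):F(\mathrm ix,c)=0\}$. By the Lagrange multiplier rule, a differential vanishes on the tangent space of $Z$ exactly when it equals the differential of $\operatorname{Re}\sum_jc_jP(\mathrm ix_j)$ for some $P\in\mathcal P$.

Given an admissible $w$, we call $(P,Q)\in\mathcal P^2$ a *contact pair* if, for all $j$,
$$P(\mathrm ix_j)=Q(\mathrm iw_j),\qquad\operatorname{Im}\big\{c_j[P'(\mathrm ix_j)-Q'(\mathrm iw_j)]\big\}=0.\tag{12}$$
Thus $Q$ belongs to a contact pair exactly when $\operatorname{Re}\sum_jc_jQ(\mathrm iw_j)$ is stationary on $Z$, with $w-x$ held fixed. Since $s<2\nu$, each member of a contact pair determines the other. Likewise, $P_e=0$ if and only if $Q_e=0$, and $P_o=0$ if and only if $Q_o=0$.

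**Lemma 3.** *Let $w$ be admissible with $F(\mathrm iw,c)=0$. Suppose that $Q\in\mathcal P$ satisfies $\operatorname{Im}\{c_jQ'(\mathrm iw_j)\}=0$ whenever $w_j\ne x_j$. Then $Q$ belongs to a contact pair $(P,Q)$.*

*Proof.* Extend each coordinate derivation $\partial$ of $\mathbb Q(x,B)$ to $\mathbb R$, and set $\partial\mathrm i=0$. Apply it to the equations $F(\mathrm iw,c)=0$, and combine the results using the coefficients of $Q$:
$$\operatorname{Re}\sum_j(\partial c_j)Q(\mathrm iw_j)-\sum_j\operatorname{Im}\{c_jQ'(\mathrm iw_j)\}\,\partial w_j=0.$$
By hypothesis, $\partial w_j$ may be replaced by $\partial x_j$. The vectors $(\partial x,\partial c)$ span the tangent space of $Z$, so the required stationarity holds. $\square$

**Lemma 4 (Transversality).** *Let $1\le s<\nu$, $|e|=1$ and $\rho\ge0$, and let $w=x+\rho e$ be admissible. If the function (4) satisfies $H_0(\theta,\rho,e)=0$, then $\partial H_0/\partial\theta$ has rank $s$ at this point.*

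*Proof.* Here $m\ge\nu$. Write $c_j=\alpha_j+\mathrm i\beta_j$. Genericity gives $\alpha_j\beta_j\ne0$, and we put $\tau_j=\beta_j/\alpha_j$.

*Step 1: the $2\nu$ numbers $x_j,\tau_j$ are algebraically independent.* Consider the map that sends a polynomial $\dot B$ of degree at most $m$ to the odd part of $\dot B(p)B(-p)$. By coprimeness its kernel is $\mathbb RB$. It is therefore onto the $m$-dimensional space of odd polynomials of degree less than $2m$.

The variation of $\arg B(\mathrm ix_j)$ in the direction $\dot B$ is $\operatorname{Im}\{\dot B(\mathrm ix_j)B(-\mathrm ix_j)\}/|B(\mathrm ix_j)|^2$. Since $m\ge\nu$, these $\nu$ variations are arbitrary. The map $(x,B)\mapsto(x,\tau)$ is rational over $\mathbb Q$ and has rank $2\nu$, which proves the claim. In particular:

$(*)$ If each pair $(x_j,\tau_j)$, $j\in J$, has transcendence degree at most one over a field $\mathbb K$, then $\operatorname{td}\mathbb K\ge|J|$.

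*Step 2: the case $\rho=0$.* If the rank is less than $s$, there are a nonzero real polynomial $W$ of degree less than $s$ and a $P\in\mathcal P$ such that
$$P(\mathrm ix_j)=\mathrm ie_jW(\mathrm ix_j),\qquad\operatorname{Im}\big\{c_j[P'(\mathrm ix_j)-\mathrm ie_jW'(\mathrm ix_j)]\big\}=0.\tag{13}$$
The equation $H_0=0$ says that $\operatorname{Re}\sum_j\mathrm ie_jc_jV(\mathrm ix_j)=0$ for every real $V$ of degree less than $s$. By interpolation, $e$ has more than $s/2$ nonzero entries. Hence $P\ne0$, since otherwise $W$ would have more than $s$ roots.

By (13), the even part of $P(p)W(-p)$ vanishes at the $2\nu$ points $\pm\mathrm ix_j$, so it is zero. Thus $R=P/W$ is odd and nonconstant. Write $P=R_1T$ and $W=R_2T$, where $T$ is monic of degree $k$ and $R_1,R_2$ are coprime. The latter have opposite parities, and so have at most $s-k+1$ free coefficients in total. After a common scaling, the coefficients of $P$ and $W$ generate a field $\mathbb K$ with $\operatorname{td}\mathbb K\le s$.

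If $x_j$ is transcendental over $\mathbb K$, then $(WR')(\mathrm ix_j)\ne0$, and (13) says that its product with $c_j$ is real. Hence $\tau_j\in\mathbb K(x_j)$. Now $(*)$ gives $s\ge\nu$, a contradiction.

For $\rho>0$ we must show that the only contact pair is zero. Suppose that $(P,Q)$ is a nonzero contact pair. Scale it so that one coefficient equals one, and let $\mathbb K$ be the field generated by its coefficients. Each $w_j$ is algebraic over $\mathbb K(x_j)$. The second equation in (12) reads
$$\alpha_j\,[P_e'(x_j)-Q_e'(w_j)]=\beta_j\,[P_o'(x_j)-Q_o'(w_j)].\tag{14}$$
Either both brackets vanish, or $\tau_j\in\mathbb K(x_j,w_j)$. Together with Lemma 2(a), this gives:

$(**)$ The pair $(x_j,\tau_j)$ has transcendence degree at most one over $\mathbb K$, unless $P=Q$ and $w_j=x_j$.

*Step 3: every contact pair has $P=Q$.* Suppose that $P\ne Q$. Then $\operatorname{td}\mathbb K\ge\nu>s$ by $(*)$ and $(**)$. Neither the even nor the odd parts can vanish, since that would leave at most $2\lceil s/2\rceil-1\le s$ free coefficients.

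Every $x_j$ is algebraic over $\mathbb K$. Otherwise Lemma 2(b) applies. Put $k=\deg\Gamma$. We can take $f$ monic, and the scale of $\Gamma$ is fixed by the normalization. Counting coefficients gives
$$\operatorname{td}\mathbb K\le(k-1)+2\big\lceil\lfloor s/k\rfloor/2\big\rceil-1\le k+\lfloor s/k\rfloor-1\le s,$$
a contradiction.

Let $J_0$ be the set of indices for which both brackets in (14) vanish. For $j\notin J_0$, the number $\tau_j$ is algebraic over $\mathbb K$. By Step 1,
$$\operatorname{td}\mathbb K\ge2\nu-|J_0|.\tag{15}$$
Split $J_0$ into $J_1$, where $w_j=x_j$, and $J_2$, where $w_j\ne x_j$. Let $\mathbb K_0=\mathbb Q(x_j:j\in J_1)$. Let $\mathbb K_e$ and $\mathbb K_o$ be its extensions by the coefficients of $P_e,Q_e$ and of $P_o,Q_o$, respectively.

The nonzero polynomial $P-Q$ is divisible by $\prod_{j\in J_1}(p^2+x_j^2)^2$. The multiples of this product in $\mathcal P$ form a space of dimension $s-4|J_1|$, which splits into even and odd parts. The transcendence degrees of $\mathbb K_e$ and $\mathbb K_o$ over $\mathbb K_0$ therefore sum to at most $2s-4|J_1|$.

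By Lemma 2(a), the $x_j$ with $j\in J_2$ are algebraic over each of these two fields. They are algebraically independent over $\mathbb K_0$, so the sum counts them twice. Hence
$$\operatorname{td}\mathbb K\le|J_1|+(2s-4|J_1|)-|J_2|\le2s-|J_0|,$$
which contradicts (15).

*Step 4: there is no contact pair with $P=Q\ne0$.* Let $J=\{j:w_j\ne x_j\}$, which is nonempty. If such a pair exists, $(*)$ and $(**)$ give $|J|\le s-1$. In particular $s\ge2$.

The space of $Q\in\mathcal P$ with $\operatorname{Im}\{c_jQ'(\mathrm iw_j)\}=0$ for all $j\in J$ has dimension at least $s-|J|$. By Lemma 3 and Step 3, $(Q,Q)$ is a contact pair for every $Q$ in this space. Choose a normalized $Q$ in it whose coefficients have transcendence degree at least $s-|J|-1$ over $\mathbb Q(x,B,w)$, and let $\mathbb K$ now be its coefficient field. By Step 1,
$$\operatorname{td}\mathbb K(x_j,\tau_j:j\in J)\ge s-1+|J|.$$
In view of $(**)$, it follows that $\operatorname{td}\mathbb K=s-1$ and that each pair $(x_j,\tau_j)$, $j\in J$, has transcendence degree exactly one over $\mathbb K$.

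Thus $Q$ has generic coefficients. They are all nonzero, and $Q_e'$ and $Q_o'$ have no common root. For $j\in J$, (12) shows that $c_jQ'(\mathrm ix_j)$ is real, so $\tau_j\in\mathbb K(x_j)$. Hence $x_j$ is transcendental over $\mathbb K$. Lemma 2(c) gives $w_j=x_j$, a contradiction. $\square$

**Lemma 5 (Uniqueness up to scale).** *Let $\nu\le s\le2\nu-1$.*

*(a) The linear map $(\xi,b)\mapsto D_\zeta F(\mathrm ix,c)[\mathrm i\xi+b\sigma]$ is injective on $x^\perp\times\mathbb R$.*

*(b) Let $w$ be admissible with $F(\mathrm iw,c)=0$. If $m=0$, assume also that $\Theta(w,\sigma)=\Theta(x,\sigma)$, with $\Theta$ as in (6). Then $w\in\mathbb Rx$.*

*Proof.* Put $k=s-\nu$. For admissible $w$ with $F(\mathrm iw,c)=0$, the left kernel of the Jacobian of $w\mapsto F(\mathrm iw,c)$ is
$$\mathcal N(w)=\{Q\in\mathcal P:\ c_jQ'(\mathrm iw_j)\in\mathbb R\ \text{ for all }j\}.$$
Let $\tilde B$ be the numerator that corresponds to $(w,c)$. Since $\deg(\tilde BQ')\le2\nu-2$, we have $Q\in\mathcal N(w)$ exactly when $\tilde BQ'$ is even. In particular, $\mathcal N(w)$ contains every $Q\in\mathcal P$ with
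$$Q'(p)=\tilde B(-p)T(p^2),\qquad\deg T\le k.\tag{16}$$

For $w=x$, coprimeness shows that there are no other elements, so $\dim\mathcal N(x)=k+1$. For general $w$, Lemma 3 and (12) give an injective linear map $Q\mapsto P$ from $\mathcal N(w)$ to $\mathcal N(x)$. This map is therefore bijective, and (16) describes all of $\mathcal N(w)$. The Jacobian has rank $\nu-1$, and by homogeneity its kernel is $\mathbb Rw$.

(a) Suppose that the image of $(\xi,b)$ is zero. Pair it with the $P\in\mathcal N(x)$ given by $P'(p)=B(-p)$. This yields $b\sum_j\sigma_jc_jB(-\mathrm ix_j)=0$. The numbers $c_jB(-\mathrm ix_j)$ are nonzero elements of $\mathbb Q(x,B)$, so $b=0$ by genericity. Then $\xi\in\mathbb Rx\cap x^\perp=\{0\}$.

(b) We may assume that $\nu\ge2$, and we rescale $w$ so that $w_\nu=1$.

*Case $m=0$.* A derivation that vanishes on $\mathbb Q(x,B)$ sends $w$ into the kernel $\mathbb Rw$. Since $w_\nu=1$, it sends $w$ to zero. Thus $w$ is algebraic over $\mathbb Q(x,B)$.

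The vectors $\Theta(w,\sigma)$ and $\Theta(x,\sigma)$ remain parallel after the rescaling. The entries of $\sigma$ are algebraically independent over $\mathbb Q(x,B,w)$, so the two vectors are parallel identically in $\sigma$. At $\sigma=(1,\dots,1)$ they are $(1/w_j)_j$ and $(1/x_j)_j$. Hence $w\in\mathbb Rx$.

*Case $m=1$.* The nonzero vector $(\operatorname{Im}c_j/\operatorname{Re}c_j)_j$ is proportional to both $x$ and $w$.

*Case $m\ge2$.* Here $k\le\nu-3$. Extend $\partial=\partial/\partial x_1$ to $\mathbb R$, and let it act on polynomials through their coefficients. Take $P\in\mathcal P$ with $P'(p)=B(-p)p^{2l}$, where $0\le l\le k$. Let $Q\in\mathcal N(w)$ be its partner, with $T$ as in (16).

Since $\partial P=0$, applying $\partial$ to $P(\mathrm ix_j)=Q(\mathrm iw_j)$ shows that the polynomial $W=(\partial Q)/p$ satisfies
$$W(\mathrm iw_j)=-\chi_jQ'(\mathrm iw_j),\qquad\chi_j=\partial w_j/w_j,\qquad j=2,\dots,\nu.$$
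The odd part of $\tilde BW$ has degree at most $2\nu-3$. It vanishes at $\pm\mathrm iw_j$ for $j\ge2$, so it is zero. By (16), $W(p)=\tilde B(-p)V(p^2)$ with $\deg V\le k$, and
$$V(-w_j^2)=-\chi_jT(-w_j^2),\qquad j=2,\dots,\nu.$$

As $l$ varies, $T$ runs through a basis of the polynomials of degree at most $k$. Multiplication by $\chi$ therefore preserves the restrictions of these polynomials to $\nu-1\ge k+2$ distinct points. In particular, $\chi$ is itself such a restriction. If its degree were positive, multiplying it by a suitable monomial would give a polynomial of degree $k+1$ that agrees with one of degree at most $k$ at $k+2$ points. So $\chi$ is constant, and $\chi_\nu=0$ gives $\chi=0$. Consequently $V=0$ and $\partial Q=0$.

It follows that $x_1$ is transcendental over the field generated by the coefficients of $P$ and $Q$. Take $l=k$, so that $P$ has nonzero coefficients in degrees $s$ and $s-1$. Lemma 2(c) gives $Q(p)=P(\kappa p)$, and hence $P(\mathrm ix_j)=P(\mathrm i\kappa w_j)$ for every $j$. Each $x_j$ is transcendental over the coefficient field of $P$. A second application of Lemma 2(c) gives $x_j=\kappa w_j$. $\square$
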